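\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\title{On Unbiased Score Estimation for Partially Observed Diffusions:\\ A Short Proof by Counting Brownian Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimator of Heng, Houssineau and Jasra for the score function of a partially observed diffusion, which is built from four coupled conditional particle filters. We give a short proof of their main theorem, that the estimator is unbiased and has finite variance for any number of particles, burn-in and number of iterations. Every trajectory seen in the first $m$ iterations is the Euler scheme driven by one of polynomially many Brownian motions, while the probability that $m$ iterations are needed decays geometrically, even conditionally on all the Brownian noise. A union bound therefore replaces the inductive analysis of the particle systems. Apart from elementary probability, the proof uses only the mean-square convergence of the Euler scheme and the invariance of the conditional particle filter. It also bounds the second moment of the level increments by the square root of the step-size, the rate conjectured in the original article.
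\end{abstract}
\textbf{\small Keywords}{\small: Partially observed diffusions, unbiased estimation, conditional particle filters, maximal coupling, multilevel Monte Carlo.}

\section{Introduction}\label{sec:intro}
Let $X=(X_t)_{0\le t\le T}$, with $T\in\mathbb{N}$, solve the stochastic differential equation (SDE)
\begin{align}\label{eq:sde}
dX_t=a_\theta(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x_\star\in\mathbb{R}^d.
\end{align}
Here $W$ is a $d$-dimensional Brownian motion, $\theta\in\Theta\subseteq\mathbb{R}^{d_\theta}$ is a parameter, and the matrices $\sigma(x)$ are symmetric and invertible. Given $X$, the data $y_1,\dots,y_T$ are drawn independently from densities $g_\theta(\cdot|X_t)$, so their likelihood is
\[
p_\theta(y_{1:T})=\E[\varphi_\theta(X)],\qquad \varphi_\theta(x)=\prod_{t=1}^Tg_\theta(y_t|x_t).
\]
Gradient-based inference calls for the score function $S(\theta)=\nabla_\theta\log p_\theta(y_{1:T})$. Standard approximations of it are biased twice: the SDE is discretized, and the Markov chain used for smoothing does not start in equilibrium.

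\citet{HHJ21}, hereafter HHJ, remove both biases. They combine the randomized truncation of \citet{McLeish} and \citet{RG} with the coupled conditional particle filters (CPFs) of \citet{JLS}, through a new coupling of four CPFs at two consecutive discretization levels. Their main result, Theorem~2 of that article, is that the resulting estimator is unbiased and has finite variance. The proof runs through twenty-three lemmata. It adapts the multilevel particle filter estimates of \citet{JKLZ}, introduces sets on which the fine and coarse trajectories are close, bounds the probability of leaving these sets by induction over the iterations, and controls moments with the ergodic theorem of \citet{ALV}. Our numbering and comparisons refer to that version; the journal version \citep{HHJ24} presents the method for general functionals.

The construction has been carried over to Hessians by \citet{CJY}, and to continuous-time observations by \citet{BJ}, who sketch a proof along the lines of HHJ. \citet{AJR} and \citet{AJ} use the two-level coupling within stochastic approximation, which gives different estimators. We do not know of an earlier short proof of the theorem of HHJ.

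The proof in this article rests on one observation. However the resampling turns out, a particle is an Euler trajectory whose driving noise is made of $T$ unit-time pieces, cut from the Brownian motions simulated so far. After $m$ iterations with $N$ particles there are at most $(2Nm)^T$ ways to choose the pieces, and each fixed choice is again a Brownian motion. The \emph{largest} discretization error over all choices thus exceeds the usual Euler error by a factor that is only polynomial in $m$. We then condition on all the Brownian motions, which leaves only draws of indexes. The two levels draw the same indexes except with a probability controlled by this largest error, and the chains meet at a geometric rate that absorbs the polynomial factor. No error estimate has to be propagated through resampling steps or iterations.

The other ingredients are known. Particles with the same ancestry at two levels are tracked in \citet{JKLZ}, who obtain the rate found here in the case of filtering; see also \citet{STJ}. Making coupled CPFs meet along a common lineage that avoids the reference trajectory is the idea used in \citet{CS}, \citet{JLS} and HHJ. The telescoping arguments are those of \citet{GR} and \citet{RG}, and treating a stochastic integral as an extra coordinate of the SDE is a standard device. Our contribution is the counting argument, carried out conditionally on the noise.

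Sections~\ref{sec:score} and~\ref{sec:estimation} recall the score functions and the estimator of HHJ, which we do not modify. The assumptions and results are stated in Section~\ref{sec:analysis}, and the appendix contains the complete proofs.

\section{Score functions}\label{sec:score}

\subsection{Continuous-time representation}
Let $a_\theta$ and $g_\theta$ be differentiable in $\theta$, let $^*$ denote transposition, and put $\Sigma=\sigma\sigma^*$ and $\psi_{\theta,t}(x)=\nabla_\theta\log g_\theta(y_t|x)$. Girsanov's theorem and differentiation under the expectation give
\begin{gather}
S(\theta)=\frac{\E[\varphi_\theta(X)G_\theta(X)]}{\E[\varphi_\theta(X)]},\label{eq:score}\\
G_\theta(X)=\int_0^T\{\nabla_\theta a_\theta(X_t)\}^*\Sigma(X_t)^{-1}\{dX_t-a_\theta(X_t)dt\}+\sum_{t=1}^T\psi_{\theta,t}(X_t).\notag
\end{gather}
The validity of \eqref{eq:score} is a standing hypothesis in HHJ, and we adopt it as well. All statements below are proved for its right-hand side.

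\subsection{Discrete-time approximation}
At level $l\in\mathbb{N}_0$, the step-size is $\Delta_l=2^{-l}$ and the grid is $s_k=k\Delta_l$ for $0\le k\le 2^lT$. For a continuous path $v:[0,T]\to\mathbb{R}^d$, let $\Phi^l_\theta(v)$ be the Euler trajectory $x=(x_{s_k})_k$ given by
\[
x_0=x_\star,\qquad x_{s_k}=x_{s_{k-1}}+a_\theta(x_{s_{k-1}})\Delta_l+\sigma(x_{s_{k-1}})(v_{s_k}-v_{s_{k-1}}).
\]
Write $\nu^l_\theta$ for the law of $\Phi^l_\theta(W)$, and $\pi^l_\theta(dx)=\varphi_\theta(x)\nu^l_\theta(dx)/\nu^l_\theta(\varphi_\theta)$ for the smoothing distribution. The discretized score is $S_l(\theta)=\pi^l_\theta(G^l_\theta)$, where
\[
G^l_\theta(x)=\sum_{k=1}^{2^lT}\{\nabla_\theta a_\theta(x_{s_{k-1}})\}^*\Sigma(x_{s_{k-1}})^{-1}\{x_{s_k}-x_{s_{k-1}}-a_\theta(x_{s_{k-1}})\Delta_l\}+\sum_{t=1}^T\psi_{\theta,t}(x_t).
\]
We set $S_{-1}(\theta)=0$.

\section{Score estimation}\label{sec:estimation}
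This section restates Algorithms 1--6 of HHJ. Fix a number of particles $N\ge2$, a burn-in $b\in\mathbb{N}_0$ and a number of iterations $I\ge b$.

\subsection{Conditional particle filter}\label{sec:cpf}
The CPF at level $l$ takes a reference trajectory and uses independent Brownian motions $W^1,\dots,W^{N-1}$. At each time $t\in\{0,\dots,T\}$ it holds $N$ particles, which are trajectories on the grid of $[0,t]$. At time $0$ they all equal $x_\star$, and $A_0^n=n$. For $t=1,\dots,T$:
\begin{enumerate}[(1),itemsep=0pt]
\item Particle $N$ is the reference trajectory up to time $t$. Particle $n<N$ extends particle $A^n_{t-1}$ of time $t-1$ by Euler steps, using the increments of $W^n$ on $[t-1,t]$.
\item The weights form the probability mass function (PMF) $w_t(n)\propto g_\theta(y_t|X_t^n)$, where $X^n_t$ is the endpoint of particle $n$.
\item If $t<T$, ancestors $A_t^1,\dots,A_t^{N-1}$ are drawn independently from $w_t$. If $t=T$, one index $B_T$ is drawn from $w_T$, and particle $B_T$ is the output.
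\end{enumerate}
This defines a Markov kernel $M^l_\theta$ on trajectories started at $x_\star$.

\subsection{Coupled resampling}\label{sec:resampling}
Let $p$ and $q$ be PMFs on a finite set. The \emph{$(p,q)$-move} keeps a point $i$ with probability $1\wedge\{q(i)/p(i)\}$, and otherwise replaces it by a sample from the PMF proportional to $(q-p)^+$. HHJ implement it by rejection sampling \citep{Thorisson}. If $A\sim p$ is moved to $A'$, then
\begin{align}\label{eq:max}
A'\sim q,\qquad \Prob(A=A'=i)=p(i)\wedge q(i),\qquad \Prob(A\ne A')=\|p-q\|_{\tv}=\tfrac12\sum_i|p(i)-q(i)|.
\end{align}
The law $\bar{\mathcal{R}}(p,q)$ of $(A,A')$ is the maximal coupling with independent residuals, and $(A',A)\sim\bar{\mathcal{R}}(q,p)$.

Two coupled filters draw each pair of indexes from the maximal coupling of their weights. For four filters with weights $w^{l-1},w^l,\bar w^{l-1},\bar w^l$, put $R=\bar{\mathcal{R}}(w^{l-1},w^l)$ and $\bar R=\bar{\mathcal{R}}(\bar w^{l-1},\bar w^l)$. One samples $(A^{l-1},A^l)\sim R$ and proceeds in one of two ways.
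\begin{description}[itemsep=0pt]
\item[Case 1:] $w^s=\bar w^s$ for exactly one level $s\in\{l-1,l\}$. Let $s'$ be the other level. Set $\bar A^s=A^s$, and obtain $\bar A^{s'}$ from $\bar A^s$ by the $(\bar w^s,\bar w^{s'})$-move.
\item[Case 2:] otherwise. Obtain $(\bar A^{l-1},\bar A^l)$ from $(A^{l-1},A^l)$ by the $(R,\bar R)$-move.
\end{description}
A \emph{draw} will mean one such joint selection of an index for each of the two or four filters.

\subsection{The estimator}
For $l\ge1$, \emph{run $l$} generates chains $(X^s(i))_{i\ge0}$ and $(\bar X^s(i))_{i\ge0}$ at both levels $s\in\{l-1,l\}$. Run $0$ has only the level $s=0$. A run is a sequence of \emph{sweeps}, driven by independent Brownian motions $W^{m,n}$.
\begin{description}[itemsep=0pt]
\item[Sweep $0$] sets $X^s(0)=\Phi^s_\theta(W^{0,1})$ and $\bar X^s(0)=\Phi^s_\theta(W^{0,2})$.
\item[Sweep $1$] applies the CPF to each $X^s(0)$, giving $X^s(1)$.
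\item[Sweep $m\ge2$] applies the CPF to each $X^s(m-1)$ and $\bar X^s(m-2)$, giving $X^s(m)$ and $\bar X^s(m-1)$.
\end{description}
All filters in sweep $m\ge1$ share $W^{m,1},\dots,W^{m,N-1}$, and they select their indexes jointly as in Section~\ref{sec:resampling}. Let $\tau^s=\inf\{i\ge1:X^s(i)=\bar X^s(i-1)\}$ be the meeting time at level $s$, and define
\begin{align}\label{eq:Ss}
\widehat S_s(\theta)=\frac{1}{I-b+1}\sum_{i=b}^IG^s_\theta(X^s(i))
+\sum_{i=b+1}^{\tau^s-1}\Big(1\wedge\frac{i-b}{I-b+1}\Big)\big\{G^s_\theta(X^s(i))-G^s_\theta(\bar X^s(i-1))\big\}.
\end{align}
Run $0$ returns $\widehat I_0(\theta)=\widehat S_0(\theta)$, and run $l\ge1$ returns $\widehat I_l(\theta)=\widehat S_l(\theta)-\widehat S_{l-1}(\theta)$. The runs are independent. Independently of them, sample $L$ from a PMF $(P_l)_{l\ge0}$ with tails $\mathcal{P}_l=\sum_{k\ge l}P_k>0$. The score estimator is
\begin{align}\label{eq:estimator}
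\widehat S(\theta)=\sum_{l=0}^L\frac{\widehat I_l(\theta)}{\mathcal{P}_l}.
\end{align}

\section{Analysis}\label{sec:analysis}
We write $\|\cdot\|$ for the Euclidean norm and put $h_\theta(x)=\{\nabla_\theta a_\theta(x)\}^*\Sigma(x)^{-1}\sigma(x)$.

\begin{assumption}\label{ass}
For each $\theta\in\Theta$ and $t\in\{1,\dots,T\}$, as functions of $x\in\mathbb{R}^d$:
\begin{enumerate}[(i),itemsep=0pt]
\item $a_\theta$ and $\sigma$ are Lipschitz;
\item $g_\theta(y_t|\cdot)$ is Lipschitz, with values in an interval $[\underline C,\overline C]\subset(0,\infty)$ that may depend on $\theta$;
\item $\psi_{\theta,t}$ and $h_\theta$ are bounded and Lipschitz.
\end{enumerate}
\end{assumption}

These conditions are a subset of those of HHJ: (i) is their Assumption 1(iii), (ii) follows from their Assumption 2(iii), and (iii) follows from their Assumptions 2(iv) and 2(v). For the last point, note that $\sigma$ is symmetric, so $h_\theta^*=\sigma^{-1}\nabla_\theta a_\theta$ is the Jacobian in $\theta$ of their function $b_\theta=\Sigma^{-1}\sigma^*a_\theta$.

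The first result concerns the discretization bias. It is Theorem~1 of HHJ, and we prove it afresh.

\begin{theorem}\label{thm:bias}
Under Assumption~\ref{ass}, for each $\theta\in\Theta$ there is $C<\infty$ such that $\|S_l(\theta)-S(\theta)\|\le C\Delta_l^{1/2}$ for all $l\in\mathbb{N}_0$.
\end{theorem}

The second is the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $N\ge2$ and $0\le b\le I$. For each $\theta\in\Theta$ there is $C<\infty$ such that, for all $l\in\mathbb{N}_0$,
\begin{align}\label{eq:rate}
\E[\widehat I_l(\theta)]=S_l(\theta)-S_{l-1}(\theta),\qquad \E\big[\|\widehat I_l(\theta)\|^2\big]\le C\Delta_l^{1/2}.
\end{align}
For any PMF satisfying
\begin{align}\label{eq:pmf}
\sum_{l=0}^\infty\mathcal{P}_l^{-1}\Delta_l^{1/2}<\infty,
\end{align}
and for every $\theta\in\Theta$, the estimator \eqref{eq:estimator} satisfies $\E[\widehat S(\theta)]=S(\theta)$ and $\E[\|\widehat S(\theta)\|^2]<\infty$.
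\end{theorem}

Condition \eqref{eq:pmf} does not involve $\theta$, and it holds for $P_l\propto\Delta_l^\alpha$ with any $\alpha\in(0,1/2)$. Hence Theorem~\ref{thm:main} contains Theorem~2 of HHJ. They bound the second moment in \eqref{eq:rate} by $C\Delta_l^{2\phi}$ with an exponent $\phi<1/6$, and conjecture that the correct value is $\phi=1/4$. Theorem~\ref{thm:main} gives the upper bound at this value. In particular, it covers the PMF $P_l\propto\Delta_l^{1/2}l\{\log_2(1+l)\}^2$ that they propose for non-constant $\sigma$. Constant $\sigma$ is discussed in Remark~\ref{rem:constant}.

\appendix
\section{Theoretical analysis}

\subsection{Introduction and preliminaries}
Assumption~\ref{ass} is in force throughout. We fix $\theta$ and drop it from the notation. The letter $C$ stands for finite constants that may depend on the model and on $(\theta,T,N,b,I)$, but never on a level or a sweep number. We use two classical results.
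\begin{description}
\item[(F1)] \emph{Euler scheme} \citep[Section~2.7]{Mao}. Let $U$ solve a time-homogeneous SDE on $[0,T]$ with globally Lipschitz coefficients and a deterministic initial value. Let $U^l$ be its Euler scheme with step-size $\Delta_l$, driven by the same Brownian motion. Then $\E[\max_k\|U^l_{s_k}-U_{s_k}\|^2]\le C\Delta_l$. No ellipticity is required.
\item[(F2)] \emph{Invariance of the CPF} (\citealp[Theorem~5]{ADH}; see also \citealp{CS}). The kernel of Section~\ref{sec:cpf} satisfies $\pi^lM^l=\pi^l$ for every $N\ge2$.
\end{description}

\subsection{Results on time-discretized diffusion processes}
Write $\Gamma^l(v)=G^l(\Phi^l(v))$, and $\Phi^l_t(v)$ for the value of $\Phi^l(v)$ at time $t$. We deduce Theorem~\ref{thm:bias} from Lemma~\ref{lem:euler}, which is proved just after it.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We compare $S_l=\E[\varphi(\Phi^l(W))\Gamma^l(W)]/\E[\varphi(\Phi^l(W))]$ with \eqref{eq:score}. The function $\varphi$ is bounded and Lipschitz in $(x_1,\dots,x_T)$. By Lemma~\ref{lem:euler}, the denominators differ by at most $C\Delta_l^{1/2}$, and the numerators differ by at most
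\[
\overline C^{\,T}\,\E\big[\|\Gamma^l(W)-G(X)\|\big]+\E\big[|\varphi(\Phi^l(W))-\varphi(X)|^2\big]^{1/2}\E\big[\|G(X)\|^2\big]^{1/2}\le C\Delta_l^{1/2}.
\]
Both denominators are at least $\underline C^T$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:euler}
For all $l\in\mathbb{N}_0$, we have $\E[\|\Gamma^l(W)\|^4+\|G(X)\|^4]\le C$ and
\[
\E\Big[\max_{t\in\{1,\dots,T\}}\|\Phi^l_t(W)-X_t\|^2+\|\Gamma^l(W)-G(X)\|^2\Big]\le C\Delta_l.
\]
\end{lemma}

\begin{proof}
Adjoin to \eqref{eq:sde} the equation $dZ_t=h(X_t)dW_t$, with $Z_0=0$. The pair $(X,Z)$ solves an SDE with Lipschitz coefficients, whose Euler scheme has the form $(\Phi^l(W),Z^l)$. Substituting the dynamics into the definitions of $G$ and $G^l$ gives
\[
G(X)=Z_T+\sum_{t=1}^T\psi_t(X_t),\qquad \Gamma^l(W)=Z^l_T+\sum_{t=1}^T\psi_t(\Phi^l_t(W)).
\]
The $\psi_t$ are bounded, and $Z_T$ and $Z^l_T$ are It\^o integrals whose integrands are bounded uniformly in $l$. The Burkholder--Davis--Gundy inequality therefore gives the first claim. The second is (F1), since the $\psi_t$ are Lipschitz.
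\end{proof}

\subsection{Results on coupled conditional particle filters}
We consider a single run $l$, continued for infinitely many sweeps, and $s$ always denotes one of its levels. Statements that compare two levels are meant for $l\ge1$.

Let $\mathcal{W}$ be the $\sigma$-field generated by \emph{all} the Brownian motions $W^{m,n}$ of the run. The draws are made one after another, each with fresh randomness independent of $\mathcal{W}$. Thus, given $\mathcal{W}$ and the earlier draws, the current weights are known and the next draw has the law described in Section~\ref{sec:resampling}. Let $\mathcal{F}_m$ be generated by $\mathcal{W}$ and the draws of sweeps $1,\dots,m$.

\subsubsection{Results associated to a single draw}
Every normalized weight is at least $\kappa=\underline C/(N\overline C)\in(0,1)$.

\begin{lemma}\label{lem:draw}
Conditionally on $\mathcal{W}$ and the earlier draws, each draw has the following properties, as far as they concern the filters that take part in it.
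\begin{enumerate}[(a),itemsep=0pt]
\item $(A^{l-1},A^l)\sim R$ and $(\bar A^{l-1},\bar A^l)\sim\bar R$. Each index is distributed according to the weights of its own filter.
\item If $w^s=\bar w^s$, then $A^s=\bar A^s$.
\item With probability at least $\kappa^2$, all the indexes equal $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For two filters this is \eqref{eq:max}, so consider four. The $(p,q)$-move is applied to a variable with law $p$: to $\bar A^s\sim\bar w^s$ in Case~1, and to a pair with law $R$ in Case~2. This gives (a). Property (b) is imposed in Case~1. In Case~2, equal weights at one level mean equal weights at both, so $R=\bar R$ and the move keeps the pair. For (c), we have $R(1,1)\ge\kappa$ by \eqref{eq:max}. A $(p,q)$-move keeps a point $i$ with probability at least $q(i)$, which here is $\bar w^{s'}(1)\ge\kappa$ or $\bar R(1,1)\ge\kappa$.
\end{proof}

By (a), each filter taken alone is a CPF. Hence $(X^s(i))_{i\ge0}$ and $(\bar X^s(i))_{i\ge0}$ are both Markov chains with initial law $\nu^s$ and kernel $M^s$. By (b) and induction on $t$, two filters at level $s$ with the same reference have the same particles and the same output. Therefore
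\begin{align}\label{eq:faithful}
X^s(i)=\bar X^s(i-1)\quad\text{for all }i\ge\tau^s.
\end{align}

\subsubsection{Results associated to the driving noise}
For $m\ge1$, let $J_m$ be the set of \emph{words} $j=(j_1,\dots,j_T)$ in which each letter is the label $(k,n)$ of a Brownian motion $W^{k,n}$ with $k\le m$. There are $2+m(N-1)$ such labels, so $J_m$ has at most $(2Nm)^T$ elements. Let $W^j$ be the continuous path from $0$ that has the increments of $W^{j_t}$ on $[t-1,t]$, for each $t$. For a fixed word these $T$ pieces are independent, so $W^j$ is a Brownian motion. Define the $\mathcal{W}$-measurable variables
\begin{gather*}
D_m=\max_{j\in J_m}\max_{t\in\{1,\dots,T\}}\|\Phi^l_t(W^j)-\Phi^{l-1}_t(W^j)\|,\\
\widetilde D_m=\max_{j\in J_m}\|\Gamma^l(W^j)-\Gamma^{l-1}(W^j)\|,\qquad
H_m=\max_{j\in J_m}\sum_s\|\Gamma^s(W^j)\|.
\end{gather*}
Bound the maxima in $D_m^2$, $\widetilde D_m^2$ and $H_m^4$ by sums over $J_m$, and apply Lemma~\ref{lem:euler} to each $W^j$ at each level of the run. This gives
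\begin{align}\label{eq:union}
\E[D_m^2]+\E[\widetilde D_m^2]\le Cm^T\Delta_l,\qquad \E[H_m^4]\le Cm^T.
\end{align}

Call a draw a \emph{split} if $A^{l-1}\ne A^l$ or $\bar A^{l-1}\ne\bar A^l$. The \emph{partner} of a particle or chain state is its counterpart at the other level. It has the same sweep, time and index, and the two are both barred or both unbarred.

\begin{lemma}\label{lem:words}
Every particle or chain state at level $s$ produced in sweeps $0,\dots,m$ coincides, on its time interval, with $\Phi^s(W^j)$ for some random word $j\in J_m$. If it is produced before the first split, the same word serves for its partner.
\end{lemma}

\begin{proof}
Give $X^s(0)$ and $\bar X^s(0)$ the constant words with letters $(0,1)$ and $(0,2)$ respectively. At time $t$ of sweep $k$, give particle $N$ the first $t$ letters of the word of the reference. Give particle $n<N$ the $t-1$ letters of its ancestor, followed by $(k,n)$. Give the output the word of particle $B_T$.

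The restriction of $\Phi^s(v)$ to $[0,t]$ depends only on $v$ over $[0,t]$. So, by induction, each trajectory is the Euler scheme driven by its word, where short words are padded with the letter $(0,1)$. The words are computed from the indexes by the same rule at both levels, so they agree as long as the indexes do.
\end{proof}

The word in Lemma~\ref{lem:words} depends on the noise, and the path it selects is in general not a Brownian motion. This is why we take maxima over all words.

\subsubsection{Results associated to the stopping time}
Let $\tau=\max\{I,\max_s\tau^s\}\ge1$. Let $\zeta\ge1$ be the number of the sweep in which the first split occurs, with $\zeta=\infty$ if there is none.

\begin{lemma}\label{lem:tails}
Let $\rho=1-\kappa^{2T}$. For all $m\ge1$,
\[
\Prob(\tau\ge m\,|\,\mathcal{W})\le C\rho^m,\qquad
\Prob(\tau\ge m,\ \zeta\le m\,|\,\mathcal{W})\le Cm\rho^mD_m.
\]
\end{lemma}

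\begin{proof}
For $i\ge2$, let $E_i\in\mathcal{F}_i$ be the event that $A^1_1=\dots=A^1_{T-1}=B_T=1$ in every filter of sweep $i$. Applying Lemma~\ref{lem:draw}(c) to these $T$ draws in turn gives
\begin{align}\label{eq:renew}
\Prob(E_i^c\,|\,\mathcal{F}_{i-1})\le\rho.
\end{align}
On $E_i$, both outputs at level $s$ equal $\Phi^s(W^{i,1})$, so $\tau^s\le i$. Hence $\{\tau\ge m\}\subseteq\bigcap_{I+2\le i<m}E_i^c$. Given $\mathcal{W}$, this intersection has probability at most $\rho^{m-I-2}$, which proves the first bound.

Now take a draw at time $t$ of sweep $k\le m$ that is not preceded by a split. Let $u(n)$ and $u'(n)$ be the unnormalized weights of the two unbarred filters. They are at least $\underline C$. Moreover $|u(n)-u'(n)|\le CD_m$, by Lemma~\ref{lem:words} and the Lipschitz property of $g(y_t|\cdot)$. Thus
\[
\|w^{l-1}-w^l\|_{\tv}\le\frac{\sum_n|u(n)-u'(n)|}{\sum_nu(n)}\le CD_m,
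\]
and the same holds for the barred filters when $k\ge2$. By Lemma~\ref{lem:draw}(a) and \eqref{eq:max}, the draw is a split with conditional probability at most $CD_m$. A sweep has at most $NT$ draws, so
\begin{align}\label{eq:split}
\Prob(\zeta=k\,|\,\mathcal{F}_{k-1})\le CD_m.
\end{align}
Finally,
\[
\{\tau\ge m,\ \zeta=k\}\subseteq\{\zeta=k\}\cap\bigcap_{I+2\le i<m,\ i\ne k}E_i^c .
\]
The right-hand side has at most one event for each sweep, $\{\zeta=k\}\in\mathcal{F}_k$, and the bounds \eqref{eq:renew} and \eqref{eq:split} are $\mathcal{W}$-measurable. Conditioning successively, from the last sweep to the first, bounds its probability given $\mathcal{W}$ by $CD_m\rho^{m-I-3}$. Summing over $k\in\{1,\dots,m\}$ completes the proof.
\end{proof}

\subsubsection{Results associated to the score estimator}
For $n\ge I$, let $\widehat S_s^{(n)}$ be the expression \eqref{eq:Ss} with the upper limit $\tau^s-1$ replaced by $n$. By \eqref{eq:faithful}, we have $\widehat S_s^{(n)}=\widehat S_s$ for all $n\ge\tau$. By Lemma~\ref{lem:tails}, $\tau$ is almost surely finite.

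\begin{lemma}\label{lem:moment}
We have $\E[\sup_{n\ge I}\|\widehat S^{(n)}_s\|^2]\le C$ and $\E[\|\widehat I_l\|^2]\le C\Delta_l^{1/2}$.
\end{lemma}

\begin{proof}
For $I\le n\le m$, the variable $\widehat S^{(n)}_s$ is a linear combination of values of $G^s$ at chain states produced in sweeps $0,\dots,m$. The coefficients do not depend on $s$, and their absolute values sum to at most $1+2m\le3m$. By Lemma~\ref{lem:words}, on the event $\{\tau=m\}$,
\[
\sup_{n\ge I}\|\widehat S^{(n)}_s\|\le3mH_m,\qquad
\|\widehat I_l\|=\|\widehat S_l^{(m)}-\widehat S_{l-1}^{(m)}\|\le3m\big(\widetilde D_m+H_m\mathbb{I}_{\{\zeta\le m\}}\big)\quad(l\ge1).
\]
Square these bounds, condition on $\mathcal{W}$, apply Lemma~\ref{lem:tails} and sum over $m$. With \eqref{eq:union}, the first bound gives
\[
\E\Big[\sup_{n\ge I}\|\widehat S^{(n)}_s\|^2\Big]\le C\sum_{m\ge1}m^2\rho^m\E[H_m^2]\le C,
\]
which also settles the case of $\widehat I_0$. For $l\ge1$, the second bound gives
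\begin{align}\label{eq:final}
\E\big[\|\widehat I_l\|^2\big]\le C\sum_{m\ge1}m^2\rho^m\Big(\E[\widetilde D_m^2]+m\,\E[H_m^2D_m]\Big)
\le C\Delta_l^{1/2}\sum_{m\ge1}m^{T+3}\rho^m,
\end{align}
by the Cauchy--Schwarz inequality and \eqref{eq:union}. The last series converges and does not depend on $l$.
\end{proof}

\begin{lemma}\label{lem:mean}
We have $\E[\widehat S_s]=S_s$.
\end{lemma}

\begin{proof}
We omit the level from $\nu$, $\pi$, $M$ and $G$. With $K=(\overline C/\underline C)^T$, we have $\nu\le K\pi$ and $\pi\le K\nu$. In particular $\pi(\|G\|^2)<\infty$, by Lemma~\ref{lem:euler}. By (F2), the common law $\nu M^n$ of $X^s(n)$ and $\bar X^s(n)$ has a density $f_n\le K$ with respect to $\pi$. Hence $\gamma_n=\pi(f_nG)$ is well defined.

Given its Brownian motions, a CPF has $A_1^1=\dots=A^1_{T-1}=B_T=1$ with probability at least $\kappa^T$, and it then returns $\Phi^s(W^1)$. So $M(x,\cdot)\ge\kappa^T\nu$ for all $x$, and $M$ contracts total variation by the factor $1-\kappa^T$. With (F2), this yields $\pi(|f_n-1|)\to0$. Since $|f_n-1|\le K$,
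\[
\|\gamma_n-S_s\|^2\le\pi(\|G\|^2)\,\pi(|f_n-1|^2)\longrightarrow0 .
\]

For $i>b$, exactly $(i-b)\wedge(I-b+1)$ integers $k\in\{b,\dots,I\}$ satisfy $k<i$. Therefore, for $n\ge I$,
\[
\E\big[\widehat S_s^{(n)}\big]=\frac1{I-b+1}\sum_{k=b}^I\Big\{\gamma_k+\sum_{i=k+1}^n(\gamma_i-\gamma_{i-1})\Big\}=\gamma_n .
\]
Let $n\to\infty$. The left-hand side tends to $\E[\widehat S_s]$, by Lemma~\ref{lem:moment} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmata~\ref{lem:moment} and~\ref{lem:mean} give \eqref{eq:rate}. Let $V=\sum_{l\ge0}\mathbb{I}_{\{L\ge l\}}\|\widehat I_l\|/\mathcal{P}_l$, so that $\|\widehat S\|\le V$. As $L$ is independent of the runs, the Cauchy--Schwarz inequality and \eqref{eq:pmf} give
\[
\E[V^2]\le2\sum_{k\le l}\frac{\E[\|\widehat I_k\|\,\|\widehat I_l\|]}{\mathcal{P}_k}
\le C\sum_{k\ge0}\frac{\Delta_k^{1/4}}{\mathcal{P}_k}\sum_{l\ge k}\Delta_l^{1/4}
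\le C\sum_{k\ge0}\frac{\Delta_k^{1/2}}{\mathcal{P}_k}<\infty .
\]
So $\widehat S$ has a finite second moment, and Fubini's theorem applies. By Theorem~\ref{thm:bias},
\[
\E[\widehat S]=\sum_{l\ge0}\E[\widehat I_l]=\lim_{l\to\infty}S_l=S.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:constant}
Suppose in addition that $\sigma$ is constant and that $a_\theta$ has bounded continuous second derivatives. The Euler scheme for $X$ is then the Milstein scheme, and its mean-square error is at most $C\Delta_l^2$ \citep[Theorem~10.6.3]{KP}. The union bound gives $\E[D_m^2]\le Cm^T\Delta_l^2$, and the first inequality in \eqref{eq:final} then gives $\E[\|\widehat I_l\|^2]\le C\Delta_l$. This is the rate $\phi=1/2$ conjectured by HHJ for constant $\sigma$. Boundedness of the second derivatives is not among their assumptions.
\end{remark}

\begin{remark}
The constant in \eqref{eq:rate} depends on $N$ and $T$, as does the corresponding constant of HHJ. Ours grows quickly in both, so it offers no guidance on the choice of $N$. We also do not prove a matching lower bound. A lower bound for multilevel particle filters with maximally coupled resampling is given in \citet{BDJ}.
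\end{remark}

\end{document}
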